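# Fair Empirical Risk Minimization Has One Relaxation That Is Both Tractable and Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair empirical risk minimization replaces the misclassification error by a convex loss $\ell$, and the false negative rates in the equal opportunity constraint by a second loss $\varphi$. The constraint is convex if $\varphi$ is linear. We determine all Lipschitz monotone pairs $(\ell,\varphi)$ for which the problem can be solved in polynomial time, assuming $\mathrm P\neq\mathrm{NP}$. If the groups share an intercept, $\varphi$ must be affine. If each group has its own intercept, the problem is tractable exactly when $\varphi$ is convex and $\ell-c\varphi$ is convex and nondecreasing for some $c>0$. All remaining cases are NP-hard at constant accuracy. We then show that, with a rich kernel, essentially one tractable pair is consistent for equal opportunity: the hinge loss in both places. With the linear constraint, the method can converge to the unconstrained Bayes classifier, even on Gaussian data.

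## 1 Introduction

A classifier satisfies Equal Opportunity (EO) if its true positive rate does not depend on the sensitive group [2]. Donini, Oneto, Ben-David, Shawe-Taylor and Pontil [1] placed this requirement in a general framework, Fair Empirical Risk Minimization (FERM). There the positive examples of the two groups must incur approximately the same average loss. To obtain a practical method, they use the hinge loss in the objective and the linear loss in the constraint. They leave open whether another loss in the constraint would do better.

A nonlinear loss makes the constraint nonconvex. This does not by itself make the problem hard, and it suggests a question which does not seem to have been asked. *For which pairs of losses can FERM be solved efficiently, and which of these pairs lead to a fair classifier?*

In Section 2 we answer the first half of the question. When each group has a free intercept, a family of nonconvex FERM problems turns out to have an exact convex reformulation. Every pair outside this family is NP-hard. This includes the sigmoid and ramp constraints, and also combinations of convex losses, such as a hinge objective with a logistic constraint. In Section 3 we answer the second half. We compute the limit of every tractable fair support vector machine (SVM), and we identify the consistent pairs among all tractable ones. In Section 4 we evaluate these limits on the synthetic distribution of [1]. There the linear constraint leaves a difference of $0.61$ between the true positive rates, and the hinge constraint leaves none.

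The paper thus makes two contributions. The first is a complete computational classification of the relaxations of FERM. The second is that tractability and consistency together determine the method.

**Previous Work.** Related results fall into three groups. The first proposes losses for the constraint, including ramps [3, 6], sigmoid and logistic functions [4] and the hyperbolic tangent [5]. Wu et al. [7] apply different functions to the two groups, which is outside the framework studied here.

The second group concerns computation. Woodworth et al. [10] prove hardness when the sign of the predictor is constrained, under an assumption on random XOR formulas. De Lara et al. [13] show that constraints which equalize distributions are generally nonconvex. Khalili et al. [11] equalize the overall losses of two groups by a sequence of convex programs. They use a single strictly convex loss, and assume that neither group is the worse off under its own best model. Our reformulation needs no such assumption and allows two different losses. It builds on the observation that a minimax solution can be turned into an equalized one by degrading the better served group [12].

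The third group concerns consistency. Lohaus et al. [8] show that relaxed constraints can be satisfied by unfair classifiers. Bendekgey and Sudderth [4] show that some surrogates degenerate for flexible models. Song et al. [9] prove Fisher consistency of the hinge risk with a linear fairness penalty, provided the penalty weight is below a threshold. Our Theorem 3 gives the limit of the constrained estimator on both sides of such a threshold. The form of the optimal EO classifier, and consistent plug-in estimators of it, are known [2, 15]. Kitagawa et al. [14] single out the hinge loss in a related setting, where the sets of positive predictions are constrained. To our knowledge, no previous work classifies the pairs of losses.

## 2 Relaxations of Fair Empirical Risk Minimization

Let $(x_i,s_i,y_i)$, $i=1,\dots,n$, be independent samples from a distribution $\mu$ on $\mathcal X\times\{a,b\}\times\{-1,+1\}$. We assume that all four values of $(s,y)$ occur. We write $\pi_g=\mathbb P\{y=1,s=g\}$ and $t_+=\max\{t,0\}$. A hat marks the empirical version of a quantity. A model $f$ predicts $+1$ where $f>0$. Its difference of EO (DEO) is the absolute difference between its two true positive rates.

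### 2.1 Definitions

**Definition 1.** A *relaxation* is a pair of Lipschitz nonincreasing functions $\ell,\varphi:\mathbb R\to\mathbb R$ such that

- $\ell$ is convex, nonnegative, and differentiable at $0$ with $\ell'(0)<0$;
- $\varphi(t)<\varphi(-t)$ for every $t>0$.

The risk, the group losses and the gap of a model are
$$L(f)=\mathbb E\,\ell(yf),\qquad L_\varphi^{+,g}(f)=\mathbb E[\varphi(f)\mid y=1,s=g],\qquad G(f)=L_\varphi^{+,a}(f)-L_\varphi^{+,b}(f).$$
The FERM problem over a class $\mathcal F$, with tolerance $\epsilon\ge0$, is
$$\min\big\{\hat L(f): f\in\mathcal F,\ |\hat G(f)|\le\epsilon\big\}.\tag{1}$$
Up to scaling, the method of [1] takes $\ell(t)=(1-t)_+$ and $\varphi(t)=1-t$.

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, and let $\mathbb H$ be its reproducing kernel Hilbert space. We consider the class with *group intercepts*
$$\mathcal F_R=\{f_0(x)+\beta_s:\ \|f_0\|_{\mathbb H}\le R,\ \beta_a,\beta_b\in\mathbb R\},$$
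and its subclass $\mathcal F_R^0$ with a *shared intercept*, $\beta_a=\beta_b$. The second class is the relevant one if $s$ cannot be used at prediction time.

An *$\alpha$-solution* of Problem (1) is an $f\in\mathcal F$ with $|\hat G(f)|\le\epsilon+\alpha$ whose empirical risk exceeds the minimum by at most $\alpha$. We call the problem *tractable* if an $\alpha$-solution can be found from the Gram matrix, for every kernel, in time polynomial in the input length, $R$ and $1/\alpha$.

**Definition 2.** A relaxation is *admissible* if $\varphi$ is convex and, for some $c>0$, the function $\ell-c\varphi$ is convex and nondecreasing.

In upper bounds on running time we assume that $\ell$, $\varphi$ and $c$ are computable in polynomial time.

### 2.2 The Tractable Relaxations

Our first result shows that, for an admissible pair, a penalty with specific weights removes the constraint and keeps the objective convex. All proofs are in the supplementary material.

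**Theorem 1.** *Let $(\ell,\varphi)$ be admissible. For any distribution, empirical or not, the functional*
$$M(f)=L(f)+c\,\pi_b\,(G(f)-\epsilon)_++c\,\pi_a\,(-G(f)-\epsilon)_+\tag{2}$$
*is convex on bounded models. From every bounded $f$ one obtains, by lowering the intercept of at most one group, a model $f'$ with*
$$|G(f')|\le\epsilon\qquad\text{and}\qquad L(f')\le M(f).$$
*Consequently Problem (1) over $\mathcal F_R$ has the value $\min_{\mathcal F_R}\hat M$, and it is tractable.*

The algorithm consists of one convex minimization and one bisection. For every $\ell$, both the linear loss and $\varphi=\ell$ are admissible. If $\varphi=\ell$ and $\epsilon=0$, then
$$M(f)=(\pi_a+\pi_b)\max_g L_\ell^{+,g}(f)+\mathbb E[\ell(-f)\mathbf 1_{y=-1}].$$

Our second result shows that there are no further cases.

**Theorem 2.** *Let $(\ell,\varphi)$ be a relaxation, and suppose that one of the following holds:*

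1. *$\mathcal F=\mathcal F_R$ and the pair is not admissible;*
2. *$\mathcal F=\mathcal F_R^0$ and $\varphi$ is not affine.*

*Then there is a constant $\alpha>0$ such that finding an $\alpha$-solution of Problem (1) is NP-hard. This holds for the linear kernel, $\epsilon=0$, and $R$ bounded by a polynomial in $n$.*

For affine $\varphi$, Problem (1) is a convex program over either class. We therefore obtain a dichotomy.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. With group intercepts, FERM is tractable if and only if the relaxation is admissible. With a shared intercept, it is tractable if and only if $\varphi$ is affine.*

The condition in Definition 2 comes from the Lagrangian, in which the positive examples of a group carry the loss $\ell+\nu\varphi$. Lowering a free intercept never hurts the negative examples. At an optimum, therefore, $\ell+\nu\varphi$ cannot be increasing on average over the positive examples, and this restricts the multiplier $\nu$. A pair is admissible exactly when every remaining multiplier gives a convex loss. With a shared intercept, any multiplier can occur.

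Sigmoids and ramps are not convex, so they are never admissible. If $\ell$ is the hinge loss, convexity of both $\varphi$ and $\ell-c\varphi$ forces $\varphi$ to be affine on each side of $t=1$. Up to scaling and additive constants, the admissible constraints for the SVM are then exactly
$$\varphi_\theta(t)=(1-t)_+-\theta\,(t-1)_+,\qquad 0\le\theta\le1.\tag{3}$$
This family runs from the hinge loss at $\theta=0$ to the linear loss of [1] at $\theta=1$.

## 3 Consistency with Kernels

We now ask which tractable relaxations achieve EO. In this section $s$ is part of $x$, and $\eta(x)=\mathbb P\{y=1\mid x\}$. We call $\mu$ *regular* if both groups have positive probability and $\eta$ has no atoms.

We assume that $\mathbb H$ is separable and dense in $L^1(\mu)$. The Gaussian kernel on $\mathbb R^d$ has this property for every $\mu$ [19]. We let $\hat f_n$ solve Problem (1) over $\mathcal F_{R_n}$, with
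$$\epsilon=0,\qquad R_n\to\infty,\qquad R_n^2/n\to0.$$
We say that $\hat f_n$ *converges to* a classifier $h:\mathcal X\to\{0,1\}$ if $\mu\{\mathbf 1_{\hat f_n>0}\ne h\}\to0$ in probability.

Name the groups so that the Bayes classifier has a true positive rate in $b$ no larger than in $a$. For $1\le\omega\le1+\pi_a/\pi_b$ define
$$h_\omega=\mathbf 1\{\omega_s\,\eta>1-\eta\},\qquad \omega_b=\omega,\qquad \omega_a=1-\frac{\pi_b}{\pi_a}(\omega-1).\tag{4}$$
The Bayes classifier is $h_1$. At the other end of the range, group $a$ has true positive rate zero. For regular $\mu$ the two rates are continuous in $\omega$, so there is a smallest $\omega^*$ at which they agree. The classifier $h_{\omega^*}$ has the least error among those that satisfy EO. This is known [15], and also follows from the proof of Theorem 3.

**Definition 3.** A relaxation is *consistent* if $\hat f_n$ converges to $h_{\omega^*}$ for every regular $\mu$ and all $\kappa$ and $R_n$ as above.

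We first determine the limit for the SVM.

**Theorem 3.** *Let $\ell$ be the hinge loss, let $\varphi=\varphi_\theta$, and let $\mu$ be regular. Let $\bar\eta$ be the essential supremum of $\eta$ in group $b$. Then $\hat f_n$ converges to $h_\omega$, where $\omega=\omega^*$ if $\theta=0$, and*
$$\omega=\min\Big\{\omega^*,\ 1+\frac{1-\bar\eta}{\theta\,\bar\eta}\Big\}\qquad\text{if }\theta>0.$$

When $\theta>0$, a model can close the gap by giving very large scores to members of group $b$ whom it already accepts. No prediction changes, and the only cost comes from the negative examples among them. If $\bar\eta=1$ this cost can be made arbitrarily small, and the constraint has no effect on the limiting classifier. The hinge constraint gives no credit for scores above $1$.

The next theorem shows that changing the objective gives no other consistent method.

**Theorem 4.** *An admissible relaxation is consistent if and only if*
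$$\varphi=\ell\qquad\text{and}\qquad \ell(t)=(1-t)_+\ \text{ for all }t\ge-1,$$
*up to a common positive rescaling of the argument and increasing affine transformations of the two losses. For every other admissible relaxation, there is a regular $\mu$ on which $\hat f_n$ converges to the unconstrained Bayes classifier, and this classifier has positive DEO.*

Together, Corollary 1 and Theorem 4 say that, unless $\mathrm P=\mathrm{NP}$, the hinge loss in both places is the only tractable and consistent relaxation. The only freedom left is the shape of the loss below $-1$, which does not affect the limit. Unlike the guarantee in [1, Proposition 1], this consistency needs no assumption that $f$ is close to its sign on average.

## 4 An Example

The synthetic distribution of [1] is a mixture of four isotropic Gaussians in the plane.

| Group | Label | Relative weight | Mean | Variance |
|---|---|---|---|---|
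| $a$ | $+1$ | 5 | $(-1,-1)$ | 0.8 |
| $a$ | $-1$ | 5 | $(1,1)$ | 0.8 |
| $b$ | $+1$ | 1 | $(0.5,-0.5)$ | 0.5 |
| $b$ | $-1$ | 5 | $(0.5,0.5)$ | 0.5 |

In each group the log-odds are a nonconstant affine function of the features. Hence $\mu$ is regular, and $\eta$ has essential supremum $1$ in both groups. With $\Phi$ the standard normal distribution function, the Bayes classifier has true positive rates
$$\Phi\big(\sqrt{5/2}\big)\approx0.94\ \text{ in group }a,\qquad \Phi\big((1-\ln5)/\sqrt2\big)\approx0.33\ \text{ in group }b.$$

Take the Gaussian kernel, with $s$ inside $x$. By Theorem 3, the SVM with the linear constraint has a DEO that tends to approximately $0.61$, although it satisfies its constraint exactly on every sample. The same holds with a shared intercept or with none (Remark 1 in the supplementary material). With the hinge constraint and group intercepts, the DEO tends to zero. This does not contradict the experiment in [1] on this distribution, which uses a linear kernel.

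## 5 Conclusion and Future Work

We have classified the relaxations of FERM by their complexity, and the tractable ones by their consistency. With a shared intercept, the linear constraint of [1] is the only tractable choice, and it is not consistent. With group intercepts, a larger family becomes tractable, and it contains essentially one consistent member.

Our hardness result concerns solving Problem (1) in the worst case, so local methods may still work well on particular data. We have not treated losses that are not Lipschitz or not monotone, such as the exponential and square losses. It would also be useful to extend the classification to equalized odds, to obtain convergence rates, and to evaluate the hinge constraint experimentally.

# Supplementary Material

## A Proof of Theorem 1

Put
$$\tau_a=\max\{L_\varphi^{+,a},\,L_\varphi^{+,b}-\epsilon\},\qquad \tau_b=\max\{L_\varphi^{+,b},\,L_\varphi^{+,a}-\epsilon\}.$$
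Both are convex functions of $f$. Writing $\ell=(\ell-c\varphi)+c\varphi$ on the positive examples gives
$$M(f)=\mathbb E[\ell(-f)\mathbf 1_{y=-1}]+\mathbb E[(\ell-c\varphi)(f)\mathbf 1_{y=1}]+c\,\pi_a\tau_a(f)+c\,\pi_b\tau_b(f).\tag{5}$$
Every term is convex.

If $|G(f)|\le\epsilon$, take $f'=f$. Otherwise suppose, by symmetry, that $G(f)>\epsilon$. The function $\varphi$ is convex, nonincreasing and nonconstant, so it grows linearly as $t\to-\infty$. We can therefore lower the intercept of group $b$ until $G=\epsilon$. Call the result $f'$. This step leaves $\tau_a$ and $\tau_b$ unchanged. It does not increase the first two terms of (5), whose integrands are nondecreasing in $f$. Hence $L(f')=M(f')\le M(f)$. Since $M=L$ on feasible models, the two problems have the same value.

For the running time, note that $\hat L\le\hat M$, that $\hat M(0)=\ell(0)$, and that $\ell(t)\ge\ell'(0)t$. Each group has examples of both labels, so $\hat M(f)\le\ell(0)$ implies $|\beta_g|\le R+O(n)$. We may restrict $f_0$ to the span of the sample. We are then minimizing a convex Lipschitz function over a polynomially bounded convex set of dimension at most $n+2$, which the ellipsoid method does in polynomial time. The final intercept is found by bisection on an interval of polynomial length. ∎

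## B Proof of Theorem 2

Let $\mathcal T$ be the set of points at which $\ell$ and $\varphi$ are both differentiable and $\varphi'<0$. It is nonempty because $\varphi$ is Lipschitz and nonconstant.

**Lemma 1.** *If $(\ell,\varphi)$ is not admissible, there are $\nu\in\mathbb R$ and $t_1\in\mathcal T$ such that $\psi=\ell+\nu\varphi$ is not convex and $\psi'(t_1)<0$.*

**Proof.** Let $c=\sup_{\mathcal T}\ell'/\varphi'\in[0,\infty]$. For each $\nu>-c$ there is $t_1\in\mathcal T$ with $\psi'(t_1)<0$. So if the conclusion fails, $\ell+\nu\varphi$ is convex for all $\nu>-c$.

Letting $\nu\to\infty$ shows that $\varphi$ is convex. Hence $\varphi'<0$ and $\ell'<0$ almost everywhere on some left half-line, and $c>0$. If $c=\infty$, letting $\nu\to-\infty$ shows that $\varphi$ is affine. But then $c<\infty$, because $\ell$ is Lipschitz.

Thus $0<c<\infty$, and $\ell-c\varphi$ is convex as a limit of convex functions. By the definition of $c$, its derivative is nonnegative almost everywhere on that left half-line. It is therefore nondecreasing everywhere, and the pair is admissible. ∎

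In case 1 of the theorem, take $\nu$, $\psi$ and $t_1$ from Lemma 1. In case 2, one of $\pm\varphi$ is not convex. We then choose $\nu$ so that $\psi=\ell+\nu\varphi$ is not convex, and take any $t_1\in\mathcal T$.

We reduce from the following problem [16]. For some $\rho>0$, given a 3CNF formula in which each of the $N$ variables occurs in exactly five clauses, it is NP-hard to distinguish between two cases: the formula is satisfiable, or every assignment violates at least a fraction $\rho$ of the clauses.

In our instance, group $b$ is heavy and fixes the scale of the model and the required value of $L_\varphi^{+,a}$. Most of group $a$ serves to make the multiplier equal to $\nu$. The rest uses the nonconvexity of $\psi$ to reward integral points of a polytope, a standard device in nonconvex programming [20]. No constant below depends on the formula.

**Step 1: the heavy group.** For $0<\sigma<|\ell'(0)|$, the minimizers of $\ell(t)+\sigma t$ form a nonempty compact interval in $(0,\infty)$. Different values of $\sigma$ give intervals with disjoint interiors. We can therefore fix $\sigma$ for which there is a unique minimizer $u>0$.

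Choose $v\in(-u,u)$ with $\varphi(u)<\varphi(v)<\varphi(-u)$. Subtracting a constant from $\varphi$, assume that $\varphi(v)=0$. Let $-\sigma'$ be a subgradient of $\ell$ at $v$, so that $\sigma'\ge\sigma$. Define
$$J(r,\beta)=\ell(vr+\beta)/\sigma'+\ell(ur-\beta)/\sigma.$$
The subgradient inequalities give
$$J(r,\beta)-J(1,0)\ge(u+v)(1-r),$$
with strict inequality unless $ur-\beta=u$. So $(1,0)$ is the unique minimizer of $J$ on $[-1,1]\times\mathbb R$. Since $J\to\infty$ as $|\beta|\to\infty$, every minimizing sequence converges to $(1,0)$.

**Step 2: the multiplier.** We construct a random variable $T$ with at most two values, at which $\ell$ and $\varphi$ are differentiable, such that
$$\mathbb E\varphi(T)=0,\qquad \mathbb E\varphi'(T)<0,\qquad\text{and, in case 1,}\quad \mathbb E\psi'(T)<0.\tag{6}$$
If $\varphi(t_1)=0$, take $T=t_1$. Otherwise $\varphi$ has the sign opposite to $\varphi(t_1)$ on one of the half-lines $[u,\infty)$ and $(-\infty,-u]$. On that half-line there are common points of differentiability $t_2$ at which $|\varphi'(t_2)/\varphi(t_2)|$ is arbitrarily small, since otherwise $|\varphi|$ would grow exponentially.

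Let $T=t_j$ with probability proportional to $1/|\varphi(t_j)|$, for $j=1,2$. The first two conditions in (6) hold. Since $\ell'\le0$, a positive multiple of $\mathbb E\psi'(T)$ is at most
$$\frac{\psi'(t_1)}{|\varphi(t_1)|}+\Big|\frac{\nu\,\varphi'(t_2)}{\varphi(t_2)}\Big|.$$
In case 1 this is negative for a suitable $t_2$. In case 2 we perturb $\nu$, if necessary, so that $\mathbb E\psi'(T)\neq0$ and $\psi$ remains nonconvex.

Put $q=|\mathbb E\psi'(T)/\ell'(0)|$ and $\chi=-\operatorname{sign}\mathbb E\psi'(T)$. In case 1 we have $\chi=1$. The function
$$H(\beta)=\mathbb E\psi(T+\beta)+q\,\ell(-\chi\beta)$$
satisfies $H'(0)=0$.

**Step 3: rewarding integrality.** Since $\psi$ is continuous and not convex, there are $t_0$ and $p>0$ with
$$\psi(t_0+p)+\psi(t_0-p)<2\psi(t_0).$$
Replace $p$ by the smallest minimizer of the left-hand side on $[0,p]$. Then the even function
$$\Psi(t)=\tfrac12[\psi(t_0+pt)+\psi(t_0-pt)]$$
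satisfies $\Psi(t)>\Psi(1)$ for $|t|<1$. For $z\in\mathbb R^N$ put
$$\bar\Psi(z)=\frac1N\sum_{i=1}^N\Psi(z_i),\qquad \gamma=\frac\rho3\Big(\min_{|t|\le1/2}\Psi(t)-\Psi(1)\Big)>0.$$
For a clause $k$, let $S_k(z)$ be the sum of its three literals, where a literal has the value $z_i$ or $-z_i$. We will use the following fact.

$(\ast)$ *Let $z\in[-1,1]^N$ satisfy $S_k(z)\ge-3/2$ for all $k$, and $\bar\Psi(z)<\Psi(1)+\gamma$. Then $\operatorname{sign}z$ violates less than a fraction $\rho$ of the clauses.*

Indeed, a violated clause has three nonpositive literals, so it contains a variable with $|z_i|\le1/2$. There are $5N/3$ clauses, and each variable lies in five of them. If a fraction $\rho$ were violated, there would be at least $\rho N/3$ such variables. This would give $\bar\Psi(z)\ge\Psi(1)+\gamma$.

**Step 4: the light group.** For $\delta>0$, $\beta\in\mathbb R$ and $z\in[-1,1]^N$, define
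$$A(\beta,z)=\mathbb E\ell(T+\beta)+q\,\ell(-\chi\beta)+\frac\delta{2N}\sum_{i,\pm}\ell(t_0\pm pz_i+\beta),$$
$$B(\beta,z)=\mathbb E\varphi(T+\beta)+\frac\delta{2N}\sum_{i,\pm}\varphi(t_0\pm pz_i+\beta).$$
By (6), $B(\beta,z)=\beta\,\mathbb E\varphi'(T)+o(\beta)+O(\delta)$, uniformly in $z$. So there is a constant $C$ such that, for all small $\delta$,
$$B(-C\delta,z)\ge\delta,\qquad B(C\delta,z)\le-\delta.\tag{7}$$
Moreover, $A+\nu B=H(\beta)+\delta\bar\Psi(z)+O(\delta|\beta|)$, and $H'(0)=0$. We fix $\delta\le1/C$ so small that (7) holds and, with $\Delta=\gamma\delta/10$,
$$\big|A(\beta,z)+\nu B(\beta,z)-H(0)-\delta\bar\Psi(z)\big|\le\Delta\qquad\text{for }|\beta|\le C\delta.\tag{8}$$
Write $A^*=H(0)+\delta\Psi(1)$.

**Step 5: the instance.** Let $\lambda>0$ be a small rational number and let $\zeta=\lambda^2$. From now on $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$, uniformly in the formula.

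The weight vector is $w=(r,\zeta z/N)$, with $\|w\|\le1$. We describe each example by its score, which determines its feature vector. Let $F_1,\dots,F_m$ be the linear forms $\pm z_i-r$ and $-S_k(z)-r$. In case 1 write $\beta=\beta_a$, and take the following weighted examples.

| Group | Label | Score | Weight |
|---|---|---|---|
| $b$ | $+1$ | $vr+\beta_b$ | $1/\sigma'$ |
| $b$ | $-1$ | $-ur+\beta_b$ | $1/\sigma$ |
| $b$ | $-1$ | $(m/\zeta^2)F_j+\beta_b$, for each $j$ | $\zeta/m$ |
| $a$ | $+1$ | $tr+\beta$, for each value $t$ of $T$ | $\lambda\,\mathbb P\{T=t\}$ |
| $a$ | $+1$ | $t_0r\pm pz_i+\beta$, for each $i$ and sign | $\lambda\delta/(2N)$ |
| $a$ | $-1$ | $\beta$ | $\lambda q$ |

In case 2 the shared intercept is $\beta_b$. We add a coordinate $\zeta z_0/N$ to $w$, put $\beta=\beta_b+z_0$, and change the score in the last row to $\beta_b+\chi z_0$. In both cases that score is $\chi\beta+O(|\beta_b|)$.

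We replace the finitely many real constants in the table by rationals, with relative error at most $\zeta$. These errors are included in the estimates below. We realize the weights by repeating examples, which gives a sample of size $O(N^2)$. The feature vectors have polynomial norm, so rescaling them into the unit ball makes $R$ polynomial.

Let $Q$ be the weighted sum of the losses. Then $Q=W\hat L$, where the total weight $W$ does not depend on the formula.

**Step 6: a satisfying assignment gives a good model.** Let $z^*\in\{-1,1\}^N$ satisfy the formula. Take $r=1-\zeta$, $z=rz^*$ and $\beta_b=0$. Then $\|w\|\le1$ whenever $|\beta|\le1$. All $F_j$ are nonpositive, so the third row contributes at most $\zeta\ell(0)$ to $Q$.

For $|\beta|\le C\delta$ we have $\hat G=B(\beta,z^*)/(1+\delta)+O(\zeta)$. By (7), some such $\beta$ gives $\hat G=0$, and there $B(\beta,z^*)=O(\zeta)$. By (8), for small $\lambda$ this feasible model has
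$$Q\le J(1,0)+\lambda(A^*+\Delta)+O(\zeta)\le J(1,0)+\lambda(A^*+2\Delta).\tag{9}$$

**Step 7: a good model gives a good assignment.** Consider any model with
$$|\hat G|\le\zeta,\qquad Q\le J(1,0)+\lambda(A^*+3\Delta).\tag{10}$$
All losses are nonnegative, so $J(r,\beta_b)\le J(1,0)+O(\lambda)$. By Step 1, $(r,\beta_b)=(1,0)+o(1)$.

Each example in the third row contributes $O(1)$ to $Q$. Since $\ell(-t)\ge|\ell'(0)|\,t$, this forces $F_j\le O(\zeta)$ for every $j$. Let $z'$ be $z$ clipped to $[-1,1]^N$. Then $\|z-z'\|_\infty=O(\zeta)$, and $S_k(z')\ge-3/2$ for all $k$ when $\lambda$ is small.

Regard $\hat G$ as a function of $\beta$, with $r$, $z$ and $\beta_b$ fixed. It is nonincreasing, and on $[-C\delta,C\delta]$ it equals $B(\beta,z')/(1+\delta)+o(1)$. So (7) and (10) imply $|\beta|\le C\delta$ and $B(\beta,z')=o(1)$. Using $J\ge J(1,0)$ and then (8), we get
$$Q\ge J(1,0)+\lambda\big(A(\beta,z')-o(1)\big)\ge J(1,0)+\lambda\big(H(0)+\delta\bar\Psi(z')-\Delta-o(1)\big).$$
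Comparing with (10) gives $\delta(\bar\Psi(z')-\Psi(1))\le4\Delta+o(1)$. For small $\lambda$ this is less than $\gamma\delta$. By $(\ast)$, $\operatorname{sign}z$ violates less than a fraction $\rho$ of the clauses.

Finally, fix $\lambda$ small enough for Steps 6 and 7, and put $\alpha=\min\{\zeta,\lambda\Delta/W\}$. If the formula is satisfiable, (9) shows that every $\alpha$-solution satisfies (10). Counting the clauses violated by $\operatorname{sign}z$ therefore distinguishes the two cases. ∎

## C Proofs for Section 3

Throughout this section the relaxation is admissible and $\epsilon=0$. Let $V$ be the infimum of $L(f)$ over bounded measurable $f$ with $G(f)=0$.

**Lemma 2.** *In probability, $G(\hat f_n)\to0$ and $L(\hat f_n)\to V$.*

**Proof.** By Theorem 1, $V$ is the infimum of $M$ over bounded measurable models, and $\hat f_n$ minimizes $\hat M$ over $\mathcal F_{R_n}$. Since $M$ is continuous on $L^1(\mu)$, we also have $V=\inf_{\mathbb H}M$.

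With probability tending to one, each value of $(s,y)$ occupies at least a fixed fraction of the sample. Then $\hat L(\hat f_n)\le\ell(0)$ and $\ell(t)\ge\ell'(0)t$ give $|\beta_g|\le R_n+O(1)$. Consider the models in $\mathcal F_{R_n}$ with such intercepts. Rademacher bounds for Lipschitz losses [18] show that $\hat L-L$ and $\hat L_\varphi^{+,g}-L_\varphi^{+,g}$ are $O_P(R_n/\sqrt n)$, uniformly over these models. The same follows for $\hat M-M$.

Every fixed $f\in\mathbb H$ is eventually one of these models, so $M(\hat f_n)\to V$. Also $G(\hat f_n)\to0$, because $\hat G(\hat f_n)=0$. We conclude by using $|M-L|\le c|G|$. ∎

**Proof of Theorem 3.** Let $\omega$ be as in the statement, and put $f_\omega=2h_\omega-1$. Define
$$\mathcal L(f)=L(f)+\sum_g\pi_g(\omega_g-1)L_\varphi^{+,g}(f)=L(f)-\pi_b(\omega-1)G(f).$$
Conditionally on $x$, the integrand of $\mathcal L$ at $f(x)=t$ is
$$\omega_s\eta\,\ell(t)+(1-\eta)\,\ell(-t)-(\omega_s-1)\,\theta\eta\,(t-1)_+.$$
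For $t<-1$ this is at least its value at $-1$, since $\omega_s\ge0$. For $t>1$ it is at least its value at $1$, since $\ell(-t)\ge1+t$ and, by the choice of $\omega$, $(\omega_s-1)\theta\eta\le1-\eta$ almost surely. On $[-1,1]$ it is affine, with slope $1-\eta-\omega_s\eta$. Writing $[f]$ for $f$ clipped to $[-1,1]$, we obtain
$$\mathcal L(f)\ge\mathcal L(f_\omega)+\mathbb E\Big[\,|1-\eta-\omega_s\eta|\cdot\big|[f]-f_\omega\big|\,\Big].\tag{11}$$

We next show that $V\le\mathcal L(f_\omega)$. If $\omega=\omega^*$, this holds because $G(f_\omega)=0$. Otherwise we have
$$\theta>0,\qquad (\omega-1)\theta=(1-\bar\eta)/\bar\eta,\qquad G(f_\omega)<0.$$
Let $E=\{s=b,\ \eta>\bar\eta-\zeta\}$, which has positive probability. Since $\omega\bar\eta\ge1>1-\bar\eta$, we have $f_\omega=1$ on $E$ for small $\zeta>0$. Choose $K$ so that
$$\theta K\,\mathbb P\{E,\ y=1\}=\pi_b\,|G(f_\omega)|.$$
Then $f=f_\omega+K\mathbf 1_E$ has $G(f)=0$, and $K\,\mathbb P(E)$ stays bounded as $\zeta\to0$. Hence
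$$V\le\mathcal L(f)=\mathcal L(f_\omega)+K\,\mathbb E\big[\mathbf 1_E\,(1-\eta/\bar\eta)\big]=\mathcal L(f_\omega)+O(\zeta).$$

By Lemma 2, $\mathcal L(\hat f_n)\to V\le\mathcal L(f_\omega)$. So the expectation in (11) tends to zero in probability for $f=\hat f_n$. Its first factor is almost surely positive, because $\eta$ has no atoms. Its second factor is at least $1$ wherever $\mathbf 1_{\hat f_n>0}\ne h_\omega$. Therefore $\hat f_n$ converges to $h_\omega$. ∎

If a possibly randomized classifier $h$ satisfies EO, then $\mathcal L(2h-1)$ is twice its error. So (11), with $\theta=0$, also proves that $h_{\omega^*}$ is optimal.

**Proof of Theorem 4.** The transformations in the statement only rescale the solutions and the radii. For $\theta=0$, the proof of Theorem 3 uses only that $\varphi=\ell$, and that $\ell$ is convex and equals the hinge loss on $[-1,\infty)$. This proves sufficiency.

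For necessity we use the calibration theorem of [17]. Suppose that $\ell$ is convex and differentiable at $0$, with $\ell'(0)<0$. If $L(f_n)$ tends to the infimum $L^*$ of $L$ over all measurable models, then the error of $f_n$ tends to the Bayes error.

By truncation, $L^*$ is also the infimum over bounded models. For regular $\mu$ we have $\mathbb P\{\eta=1/2\}=0$, so convergence to the Bayes error implies convergence to $h_1$. By Lemma 2, it therefore suffices to find a regular $\mu$ for which $V=L^*$ and $h_1$ has positive DEO.

*Case 1: $\ell-c\varphi$ is not constant.* This function is convex and nondecreasing, so its slope at $+\infty$ is positive. The slope of $\ell$ at $+\infty$ is zero. Since $\varphi$ is convex, it follows that $\varphi'\le-\sigma$ almost everywhere, for some $\sigma>0$.

Take the distribution of Section 4 and any bounded $f$. Let $g$ be the group with the larger value of $L_\varphi^{+,g}(f)$, and let $E=\{s=g,\ \eta>1-\zeta\}$. By continuity there is $K\ge0$ with $G(f+K\mathbf 1_E)=0$, and it satisfies
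$$\sigma K\,\mathbb P\{E,\ y=1\}\le\pi_g\,|G(f)|.$$
Adding $K\mathbf 1_E$ increases the risk by at most
$$\operatorname{Lip}(\ell)\,K\,\mathbb P\{E,\ y=-1\}\le\operatorname{Lip}(\ell)\,\frac{\zeta}{1-\zeta}\,\frac{\pi_g\,|G(f)|}{\sigma}.$$
Letting $\zeta\to0$ gives $V\le L(f)$. Hence $V=L^*$.

*Case 2: $\ell-c\varphi$ is constant.* We may assume that $\varphi=\ell$. For $0<\eta<1$, let $t(\eta)$ minimize $\eta\,\ell(t)+(1-\eta)\,\ell(-t)$. The function $\ell(t)-\ell(-t)$ is strictly decreasing, so comparing the minimizers at two values of $\eta$ shows that $t(\eta)$ is nondecreasing. The derivative at zero shows that $t(\eta)$ is negative for $\eta<1/2$ and positive for $\eta>1/2$.

Suppose first that $t(\eta)=-u$ for all $\eta\in(0,1/2)$. Letting $\eta\to0$ shows that $u$ minimizes $\ell$, so $\ell$ is constant on $[u,\infty)$. Letting $\eta\to1/2$ gives $\ell(u)+\ell(-u)\le2\ell(0)$, so $\ell$ is affine on $[-u,u]$. This is the pair described in the theorem.

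Otherwise $t(\eta)$ is not constant on $(0,1/2)$. Since $\ell$ is strictly decreasing on $(-\infty,0]$, there are nondegenerate compact intervals $I_1,I_2\subset(0,1/2)$ and $I_3\subset(1/2,1)$ on which $\ell(t(\eta))$ has averages $m_1>m_2>m_3$.

We take $\eta$ itself as the feature. Among the positive examples of group $b$, let it be uniform on $I_2$. Among those of group $a$, let it follow the mixture of the uniform distributions on $I_1$ and $I_3$ under which $\ell(t(\eta))$ has mean $m_2$. In each group, give the negative examples the density $(1-\eta)/\eta$ relative to the positive ones, and normalize the total mass.

This distribution is regular. The bounded model $t(\eta)$ attains $L^*$ and has zero gap, so $V=L^*$. The Bayes classifier has true positive rate zero in group $b$ and a positive rate in group $a$. ∎

**Remark 1.** For affine $\varphi$, the conclusion of Case 1 also holds with a shared intercept or with none. Here $G$ is a nonzero continuous linear functional on $L^1(\mu)$, so there is $e\in\mathbb H$ with $G(e)=1$. Approximating a feasible model in $\mathbb H$ and subtracting a multiple of $e$, we find $f\in\mathbb H$ with $G(f)=0$ and risk arbitrarily close to $V=L^*$. The model $f-(\hat G(f)/\hat G(e))\,e$ satisfies the empirical constraint, and it converges to $f$ in $\mathbb H$ in probability. The uniform bound in the proof of Lemma 2 then gives $L(\hat f_n)\to L^*$.
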